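# The Number of Re-trainings Needed to Find a Useful New Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *feature triage*: choosing the most useful of $k$ candidate features when the existing data can be reached only by re-training a black-box learner. For logistic regression and other convex margin losses, we prove that no method improves on trying the candidates one at a time. Even if one candidate removes all of the loss and each of the others at most an $\varepsilon$ fraction, $T$ adaptive re-trainings find it with probability at most $(T+1)/k+\varepsilon$. Each re-training may use any added features, labels, weights and convex objective. For squared loss, $\Theta(\log k/\log(1+\varepsilon^2))$ re-trainings are necessary and sufficient to come within a factor $1+\varepsilon$ of the best utility. Both lower bounds follow from a description of what one re-training reveals about the data: two matrix-vector products and a determinant in the likelihood.

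## 1. Introduction

A team maintaining a predictor usually has more ideas for features than runs of its training pipeline. Koepke and Bilenko (2012) showed that one question can be answered with no run at all. For a convex differentiable loss, a correction built from a new feature lowers the loss exactly when some transform of the feature correlates with the current loss gradient. They also used this correlation to rank candidates, with good empirical results.

Ranking requires the size of the improvement, which the gradient does not determine. One would hope to recover it from a few well-chosen runs, and there are several natural ways to try:

- *Pooling*: add many candidates at once, perhaps with a sparsity penalty, and inspect the fit.
- *Probing*: train on artificial labels or weights to learn what the existing features can express.
- *Linearizing*: replace the loss by a quadratic model and estimate its curvature.

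We determine how far these ideas, or any adaptive combination of them, can extend the gradient test. For linear classification they save nothing in the worst case. Trying $T$ candidates and then guessing among the rest succeeds with probability $(T+1)/k$, and this is optimal, including the constant. For least squares, probing gives an exponential saving, and we find its optimal rate.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the results and proofs. Section 5 discusses their scope, and Sections 6 and 7 give open problems and conclusions.

## 2. Related Work

Gradient scores approximate re-training gains up to a restricted condition number (Das & Kempe, 2011; Elenberg et al., 2018). Pooled evaluation (Zhou et al., 2014) and linearized re-training (Gao et al., 2022) also have guarantees under structural assumptions. Our classification bound shows that some assumption is needed by every method of these kinds.

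The closest lower bounds concern matrix-vector queries. They cover linear systems (Braverman et al., 2020; Dereziński et al., 2026) and diagonal approximation (Amsel et al., 2024), which resembles our least-squares problem. They do not apply here, because a single re-training can solve a linear system or a linear program. A central tool in that literature, the fact that the unexplored part of a Gaussian or Wishart matrix keeps its form, also fails. Theorem 4.1 replaces it.

Other lower bounds restrict the local computations on feature-partitioned data (Chen et al., 2016), let the adversary choose the functions behind a proximal oracle (Woodworth & Srebro, 2016), or limit storage (Dexter et al., 2024). In our model the algorithm chooses the function, and its computation and storage are unlimited. We know of no earlier lower bound for triage in this model.

We borrow three ideas. The change of variables in Theorem 4.1 comes from objective perturbation in differential privacy (Chaudhuri et al., 2011). Hiding a change where a bounded total sensitivity cannot see it is in the spirit of Bennett et al. (1997). Algorithm 1 is the standard random-projection estimator, as used by Spielman and Srivastava (2011); the new part is its optimality.

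## 3. Feature Triage & Re-training

The existing features form a matrix $X\in\mathbb R^{n\times d}$, the labels are $y_1,\dots,y_n$, and the candidates are $z_1,\dots,z_k\in\mathbb R^n$. The optimal losses before and after adding candidate $j$ are

$$\mathcal L_0=\inf_{\theta_0,\theta}\sum_i L\big(\theta_0+(X\theta)_i,\,y_i\big),\qquad \mathcal L_j=\inf_{\theta_0,\theta,c}\sum_i L\big(\theta_0+(X\theta+cz_j)_i,\,y_i\big).$$

We assume $\mathcal L_0>0$ and define the *utility* $U_j=1-\mathcal L_j/\mathcal L_0$. The true distribution may be taken to be uniform on the rows, so sampling error plays no role.

A *procedure* sees the labels, the candidates, and an optimal current predictor with its outputs. It does not see $X$. To *re-train*, it submits any convex function $F:\mathbb R^d\times\mathbb R^n\to[0,\infty)$ and any tolerance $\delta>0$. A *valid learner* returns coefficients $\theta$ and scores $s$ with

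$$F(\theta,X\theta)\le\inf_{\theta'}F(\theta',X\theta')+\delta,\qquad \|s-X\theta\|\le\delta. \tag{1}$$

Procedures may be randomized and adaptive, and must work with every valid learner. Small tolerances cost nothing, and our hard instances do not depend on them.

Ordinary re-training is the special case

$$F(\theta,s)=\inf_\beta\Big\{\sum_i w_i\,L'\big(s_i+(Z\beta)_i,\,y_i'\big)+R(\theta,\beta)\Big\}.$$

Here $Z$ holds any added columns, $y'$ any labels and $w\ge0$ any weights, while $L'$ and $R$ are any nonnegative convex loss and penalty. A product $Xa$ or $X^\top b$ can also be approximated arbitrarily well by one re-training.

## 4. Tight Bounds for Feature Triage

Section 4.1 describes the information in a sequence of re-trainings. Section 4.2 applies this description to classification, and Section 4.3 to least squares. Throughout, $\phi$ denotes a standard Gaussian density, and matrix norms and inner products are Frobenius unless marked otherwise.

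**Loss Function Assumptions.** For classification, $y\in\{\pm1\}$ and $L(u,y)=\ell(yu)$, where:

**L1.** $\ell:\mathbb R\to[0,\infty)$ is convex.

**L2.** $\ell(0)>0$, and $\ell(u)\to0$ as $u\to\infty$.

The logistic, hinge and exponential losses qualify. Rescaling the argument or value of $\ell$ does not change utilities, so we assume $\ell(0)=1$ and $\ell(u)\ge1-u$.

**Intercepts.** We describe our datasets without an intercept. To restore it, append the reflection $(-x,-z,-y)$ of every row $(x,z,y)$. For margin and squared losses, the objective is then convex and even in $\theta_0$. Hence $\theta_0=0$ is optimal and the utilities are unchanged.

All our matrices, reflected or not, have the form $X=X_0+BAC$, where $X_0,B,C$ are fixed and only $A$ is unknown.

### 4.1. What a Re-training Reveals

The *transcript* $\tau=(\theta_t,s_t)_{t\le T}$ is the list of the learner's answers.

**Theorem 4.1:** *Let $\pi$ be a distribution on $A$ and let $\varepsilon_0>0$. There is a randomized learner, defined for every $A$, with the following properties. For any procedure and $A\sim\pi$, all answers satisfy (1) with probability at least $1-\varepsilon_0$. For any deterministic procedure and every $A$, the transcript has a positive density*

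$$f_\tau(A)=K_\tau(A)\,J_\tau(A),\qquad J_\tau(A)=\prod_{t=1}^T\|q_t(A)\|^2,$$

*where:*

*R1. $K_\tau$ is bounded, and $\tau$ determines subspaces $\mathcal U,\mathcal W$ of dimension at most $T$ such that $K_\tau(A+ab^\top)=K_\tau(A)$ whenever $a\perp\mathcal U$ and $b\perp\mathcal W$.*

*R2. Each $q_t$ is a vector of polynomials determined by $\tau$, and $q_t(A+\Delta)=q_t(A)+\partial_\Delta q_t(A)$ for every rank-one $\Delta$.*

*Proof.* Given $(F,\delta)$, the learner picks $\rho,\nu>0$ as described below. It convolves $F$ with a smooth probability density supported in the ball of radius $\nu$ and adds $\rho\|\theta\|^2$, obtaining $\tilde F$. It draws independent $\xi\sim N(0,\nu^2I_n)$ and $\zeta\sim N(0,\nu^2I_d)$ and returns

$$\theta=\operatorname*{argmin}_{\theta'}\ \tilde F(\theta',X\theta'+\xi)-\langle\zeta,\theta'\rangle,\qquad s=X\theta+\xi.$$

Fix $X$, and let $\theta_\rho$ minimize $F(\theta,X\theta)+\rho\|\theta\|^2$. As $\rho\to0$, the value $F(\theta_\rho,X\theta_\rho)$ tends to the infimum in (1). For fixed $\rho$ and $\nu\to0$, the perturbed objectives are uniformly strongly convex and converge locally uniformly, so $\theta\to\theta_\rho$ in probability.

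Now average over the posterior of $A$ under $\pi$, which is determined by the past requests and answers. By dominated convergence, in round $t$ we can choose first $\rho$ and then $\nu$ from $\{2^{-i}\}$ so that (1) fails with posterior probability at most $\varepsilon_02^{-t}$. These choices do not depend on $A$.

For fixed $X$, the map from noise to answer is a bijection with smooth inverse

$$\xi=s-X\theta,\qquad \zeta=\nabla_\theta\tilde F(\theta,s)+X^\top u,\qquad\text{where } u=\nabla_s\tilde F(\theta,s).$$

Passing through the coordinates $(\theta,\xi)$ shows that the Jacobian determinant of this inverse is $\det(Y^\top HY)>0$, where $H=\nabla^2\tilde F(\theta,s)$ and $Y=\binom{I}{X}$. The density of the answer is the noise density times this determinant.

Let $K_\tau$ be the product of the noise densities over all rounds. It depends on $X$ only through the vectors $X\theta_t$ and $X^\top u_t$. This gives R1, with $\mathcal U=\operatorname{span}\{B^\top u_t\}$ and $\mathcal W=\operatorname{span}\{C\theta_t\}$.

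By Cauchy–Binet, the determinant in round $t$ equals $\|q_t\|^2$, where $q_t$ lists the maximal minors of $H_t^{1/2}Y$. A rank-one change in $A$ changes this matrix by rank at most one, and minors are affine along such a change. This gives R2. □

Overwriting the answers that violate (1) produces a valid learner and changes probabilities under $\pi$ by at most $\varepsilon_0$. We take $\varepsilon_0$ negligibly small. Since the learner does not depend on the procedure, it suffices to treat deterministic procedures.

The factor $J_\tau$ is what separates re-training from matrix-vector queries. We measure its sensitivity at $A$ by the seminorm

$$\sigma(\Delta)=\Big(\sum_t\|\partial_\Delta q_t(A)\|^2/\|q_t(A)\|^2\Big)^{1/2}.$$

By R2, the triangle inequality and Cauchy–Schwarz, every rank-one $\Delta$ satisfies

$$J_\tau(A+\Delta)/J_\tau(A)\ge1-2\sqrt T\,\sigma(\Delta). \tag{2}$$

The next theorem bounds the total sensitivity over a subspace, whatever its dimension.

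**Theorem 4.2:** *Let $q_1,\dots,q_T$ be nowhere-vanishing affine maps on $\mathbb R^r$, with linear parts $q_t'$. Let $x$ have density proportional to $\phi(x)J(x)$, where $J=\prod_t\|q_t\|^2$. Then*

$$\text{(a)}\ \ \mathbb E\|x\|^2\ge r-2\sqrt{rT},\qquad\qquad\text{(b)}\ \ \mathbb E\sum_t\frac{\|q_t'\|^2}{\|q_t(x)\|^2}\le4T^2.$$

*Proof.* Write $J=\|q\|^2$, where $q=q_1\otimes\dots\otimes q_T$ has degree at most $T$. The Hermite expansion gives $\int\|\nabla q\|^2\phi\le T\int\|q\|^2\phi$. Since $\|\nabla J\|^2\le4J\|\nabla q\|^2$, it follows that $\mathbb E\|\nabla\log J\|^2\le4T$.

Integration by parts now yields

$$\mathbb E\|x\|^2=r+\mathbb E\langle x,\nabla\log J\rangle\ge r-2\sqrt{T\,\mathbb E\|x\|^2},$$

which implies (a).

For a unit vector $e$, let $V=\operatorname{Var}\langle e,x\rangle$. The same integration by parts, applied to the centered coordinate, gives $1\le V+2\sqrt{TV}$. Hence $V\ge(\sqrt{T+1}-\sqrt T)^2\ge1/(4T+4)$.

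Let $\mathbb E'$ refer to the law with the $t$-th factor of $J$ omitted. That law has $T-1$ factors, so its covariance is at least $I/(4T)$. Therefore $\mathbb E'\|q_t\|^2\ge\|q_t'\|^2/(4T)$. Since $\mathbb E\|q_t\|^{-2}=1/\mathbb E'\|q_t\|^2$, each term in (b) has expectation at most $4T$. □

### 4.2. Classification: One Candidate per Re-training

**Theorem 4.3:** *Assume (L1)–(L2), and let $k\ge2$ and $\varepsilon\in(0,\frac12)$. There are labels, candidates, a valid learner, and distributions $\mathcal D_0,\mathcal D_1$ on $X$, with $n,d\le\operatorname{poly}(k/\varepsilon)$, such that the zero predictor is always optimal for $X$ and:*

*T1. Under $\mathcal D_0$, with probability at least $1-\varepsilon$, all utilities are at most $\varepsilon$. Under $\mathcal D_1$ the same holds except for one candidate, whose utility is $1$.*

*T2. Under $\mathcal D_1$, a procedure making $T$ re-trainings names a candidate of utility above $\varepsilon$ with probability at most $(T+1)/k+\varepsilon$.*

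*T3. The acceptance probabilities of any test making $T$ re-trainings differ by at most $T/k+\varepsilon$ between $\mathcal D_0$ and $\mathcal D_1$.*

In the construction, candidate $j$ is useful exactly when row $j$ of $A$ has a negative entry. That entry is tiny, so the other rows mask it unless $\mathcal U$ nearly contains $e_j$. Its position is random, so $\mathcal W$ and $J_\tau$ miss it.

*Proof.* **The hidden matrix.** Let $C_0$ be a large absolute constant, and set

$$M=\lceil C_0(k/\varepsilon)^5\rceil,\qquad d=kM,\qquad \eta=1/M,\qquad \mu=1+\sqrt{2\log(2kdM)}.$$

Split $\{1,\dots,d\}$ into blocks $I_1,\dots,I_k$ of size $M$. For $G\in\mathbb R^{k\times d}$, define

$$A_{li}=\begin{cases}\eta(\mu+G_{li}),& i\in I_l,\\ \mu+G_{li},& i\notin I_l.\end{cases}$$

Under $\mathcal D_0$, $G$ is standard Gaussian. Under $\mathcal D_1$, we also choose $j$ and $i\in I_j$ uniformly and subtract $2\mu$ from $G_{ji}$.

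With probability at least $1-1/M$, all the original Gaussians have absolute value at most $\mu-1$. On this event, every entry of $A$ lies in $[\eta,2\mu]$, except that the planted entry lies in $[-2\mu,-\eta]$.

**The dataset.** There are $n=\lceil2(d+k+2)/\varepsilon\rceil$ rows, all labeled $+1$ before reflection. Put $\gamma=\varepsilon\eta/(6\mu dn)$.

| Rows | Existing features | Candidate $j$ |
|---|---|---|
| one for each $i\le d$ | $e_i^\top$ | $0$ |
| one | $\mathbf 1^\top$ | $-1$ |
| one for each $l\le k$ | $-e_l^\top A$ | $0$ if $l=j$, otherwise $9\mu$ |
| one | $\mathbf 1^\top A-2\cdot\mathbf 1^\top$ | $9\mu$ |
| all the rest | $0$ | $\gamma$ |

The rows of $X$ sum to zero. By Jensen's inequality, $\theta=0$ is optimal for every $A$, and $\mathcal L_0=n$.

Work on the event above. If $A_{ji}<0$, take $c=1$ and $\theta=2e_i+\kappa\mathbf 1$ with $\kappa>0$ small. Every margin is then positive, so scaling up gives $U_j=1$.

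Suppose instead that row $j$ of $A$ is positive, and that $(\theta,c)$ has loss at most $n$. Every margin is then at least $-n$. Thus $\theta_i\ge-n$ and $\sum_i\theta_i\ge c-n$, and

$$n\ge(A\theta)_j=\sum_iA_{ji}(\theta_i+n)-n\sum_iA_{ji}\ge\eta c-2\mu dn.$$

It follows that $\gamma c\le\varepsilon/2$. The last group of rows alone then has loss at least $n(1-\varepsilon/2)^2$, so $U_j\le\varepsilon$. This proves T1.

**Exposed candidates.** We may assume $T\le k$. Use the learner of Theorem 4.1 for the equal mixture of $\mathcal D_0$ and $\mathcal D_1$. We express $f_\tau$, $J_\tau$ and $\sigma$ in the coordinates $G$. Probabilities and expectations below are under $\mathcal D_0$. Let $p_0$ be the density of $\tau$ under $\mathcal D_0$, and $p_{ji}$ its density when entry $(j,i)$ is planted.

Call $j$ *exposed* if $\|P_{\mathcal U^\perp}e_j\|^2<1/k$. If $m\ge1$ candidates are exposed, then $m(1-1/k)<\operatorname{tr}P_{\mathcal U}\le T$, and so $m\le T$. We will show, for each $j$, that

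$$\frac1M\sum_{i\in I_j}\mathbb E\Big[\mathbf 1\{j\text{ unexposed}\}\Big(1-\frac{p_{ji}(\tau)}{p_0(\tau)}\Big)_+\Big]\le\frac\varepsilon2. \tag{3}$$

**Directions that preserve $K_\tau$.** Fix $\tau$ for which $j$ is unexposed. Let $a=P_{\mathcal U^\perp}e_j/\|P_{\mathcal U^\perp}e_j\|^2$, so that $a_j=1$ and $\|a\|^2\le k$. Let $v$ be the unit vector along $e_j+\eta(a-e_j)$. Then $\|v-e_j\|^2\le\eta^2k$.

Let $\mathcal S$ be the space of vectors supported on $I_j$ and orthogonal to $\mathcal W$, and let $\Pi$ project onto it. Its dimension is between $M-T$ and $M$.

For $b\in\mathcal S$, adding $vb^\top$ to $G$ adds a fixed multiple of $ab^\top$ to $A$. Along these directions $K_\tau$ is constant and each $q_t$ is affine. Hence, given $\tau$ and the component of $G$ orthogonal to these directions, the vector $x=\Pi G^\top v$ has a law covered by Theorem 4.2.

**Moving the planted entry.** For $i\in I_j$, define

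$$\Delta_i=-2\mu\,v(\Pi e_i)^\top,\qquad R_i=\Delta_i+2\mu\,e_je_i^\top=2\mu\big[(e_j-v)e_i^\top+v(e_i-\Pi e_i)^\top\big].$$

Substituting $G+R_i$ for $G$ in $p_{ji}(\tau)=\int\phi(G)f_\tau(G-2\mu e_je_i^\top)\,dG$ gives

$$\frac{p_{ji}(\tau)}{p_0(\tau)}=\mathbb E\Big[e^{-\langle R_i,G\rangle-\|R_i\|^2/2}\,\frac{J_\tau(G+\Delta_i)}{J_\tau(G)}\ \Big|\ \tau\Big].$$

For $h,h'\ge0$ we have $1-hh'\le(1-h)_++(1-h')_+$. Together with (2), this yields

$$\Big(1-\frac{p_{ji}}{p_0}\Big)_+\le\mathbb E\Big[\tfrac12\|R_i\|^2+2\sqrt T\sigma(\Delta_i)+|\langle R_i,G\rangle|\ \Big|\ \tau\Big]. \tag{4}$$

We bound the three terms, summing over $i\in I_j$. For the first,

$$\sum_i\|R_i\|^2\le8\mu^2(M\eta^2k+T)\le16\mu^2k.$$

For the second, Theorem 4.2(b) gives $\sum_i\mathbb E[\sigma(\Delta_i)^2\mid\tau]\le16\mu^2T^2$.

For the third, let $\Gamma$ consist of the columns of $G$ in $I_j$, and put $D=\|\Gamma\Gamma^\top-MI\|$. Then $\|\Gamma\|_{\rm op}^2\le M+D$, and unconditionally $\mathbb ED\le\sqrt{Mk(k+1)}$. We have

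$$\begin{aligned}\sum_i\langle R_i,G\rangle^2&\le8\mu^2\big[\|\Gamma^\top(e_j-v)\|^2+\|\Gamma^\top v\|^2-\|x\|^2\big]\\&\le8\mu^2\big[\eta^2k(M+D)+D+M-\|x\|^2\big].\end{aligned}$$

By Theorem 4.2(a), $\mathbb E[M-\|x\|^2\mid\tau]\le T+2\sqrt{MT}$. Therefore

$$\mathbb E\Big[\mathbf 1\{j\text{ unexposed}\}\sum_i\langle R_i,G\rangle^2\Big]=O(\mu^2k\sqrt M).$$

By (4) and Cauchy–Schwarz, the left side of (3) is

$$O\big(\mu^2kM^{-1}+\mu k^{3/2}M^{-1/2}+\mu k^{1/2}M^{-1/4}\big).$$

Since $\mu=O(\sqrt{\log M})$, this is at most $\varepsilon/2$ for large $C_0$, which proves (3).

**Counting.** Let $\mathbb P_j$ be the law of $\tau$ when the planted entry is in row $j$. By (3), every event $\mathcal E$ satisfies

$$\mathbb P_j(\mathcal E)\ge\mathbb P(\mathcal E,\ j\text{ unexposed})-\varepsilon/2.$$

Averaging over $j$ bounds the total variation distance between the two transcript laws by $T/k+\varepsilon/2$.

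Next let $\mathcal E$ be the event that the procedure does not name $j$. Every transcript leaves at least $k-T-1$ candidates neither exposed nor named. Averaging over $j$ shows that the planted candidate is named with probability at most $(T+1)/k+\varepsilon/2$.

Adding the exceptional probabilities $1/M$ and $O(\varepsilon_0)$ gives T2 and T3. □

### 4.3. Least Squares: An Optimal Triage Algorithm

For squared loss, let $P^\perp$ project onto the orthogonal complement of the existing features and the intercept. With the current residual $r=P^\perp y$,

$$U_j=\frac{\langle r,z_j\rangle^2}{\|r\|^2\,\|P^\perp z_j\|^2}.$$

The gradient supplies the numerator. Algorithm 1 estimates all the denominators at once.

> **Algorithm 1**: Triage by Noise Labels
>
> **Input**: residual $r$, candidates $z_1,\dots,z_k$.
>
> **for** $t=1,\dots,T$: re-train on labels $\xi_t\sim N(0,I_n)$ and record the residual $h_t$.
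>
> **return** a $j$ maximizing $\langle r,z_j\rangle^2/\sum_t\langle h_t,z_j\rangle^2$, where candidates with $\langle r,z_j\rangle=0$ score zero.

Say that a procedure *succeeds* if it names a candidate of utility at least $\max_jU_j/(1+\varepsilon)$.

**Theorem 4.4:** *For squared loss and $k^{-1/100}\le\varepsilon\le k^{1/100}$:*

*(a) Algorithm 1 succeeds with probability at least $1-1/k$ using $O(\log k/\log(1+\varepsilon^2))$ re-trainings.*

*(b) For some distribution on instances and some valid learner, every procedure making at most $\log k/(160\log(1+\varepsilon^2))$ re-trainings succeeds with probability $o(1)$ as $k\to\infty$.*

*Proof of (a).* With exact answers, $h_t=P^\perp\xi_t$, so $\frac1T\sum_t\langle h_t,z_j\rangle^2$ has the law of $\|P^\perp z_j\|^2\chi_T^2/T$. Let $a=(1+\varepsilon)^{1/3}$. By the Chernoff bound, $\chi^2_T/T$ leaves $[1/a,a]$ with probability at most

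$$2e^{-T(\log a-1+1/a)/2}\le2(1+\varepsilon^2)^{-cT}$$

for an absolute $c>0$. A union bound over $j$ gives approximation factor $a^2$.

Under (1), the error in $h_t$ is at most $\sqrt\delta+\delta$. Every candidate with nonzero score satisfies the known bound $\|P^\perp z_j\|\ge|\langle r,z_j\rangle|/\|r\|>0$. So $\delta$ can be chosen in advance to lose at most one more factor of $a$.

*Proof of (b).* **The instance.** Let $\alpha=1+4\varepsilon$ and $N=\lceil k^{1/20}\rceil$, so that $2T\le N$ for large $k$. For $A\in\mathbb R^{N\times k}$ with columns $g_j$, set

$$X=\begin{pmatrix}I_k\\A/k\\0\end{pmatrix},\qquad z_j=\begin{pmatrix}e_j\\0\\\sqrt{N/\alpha}\,/k\end{pmatrix},\qquad y=\begin{pmatrix}0\\0\\1\end{pmatrix}.$$

The current predictor is zero, and $U_j=1/(1+\alpha V_j/N)$, where

$$V_j=e_j^\top A^\top A(I+A^\top A/k^2)^{-1}e_j\in\Big[\frac{\|g_j\|^2}{1+\|A\|^2/k^2},\ \|g_j\|^2\Big].$$

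Draw $A$ standard Gaussian and divide one uniformly chosen column by $\sqrt\alpha$. With probability $1-o(1)$, that candidate has utility $1/2$ and all others have utility $1/(2+4\varepsilon)$, up to relative error $O(\sqrt{\log k/N})=o(\min\{\varepsilon,1\})$. Success then requires naming the planted column.

Use the learner of Theorem 4.1 for this distribution. Expectations below are under the unplanted law, whose transcript density is $p_0$. Let $p_j$ be the density when column $j$ is planted. For an orthogonal projector $P$, put

$$\omega_P(g)=\alpha^{\operatorname{rank}(P)/2}e^{-(\alpha-1)\|Pg\|^2/2}.$$

Then $p_j(\tau)=\int\phi(A)\,\omega_I(g_j)f_\tau(A)\,dA$.

**Shrinking a column.** As a function of $\tau$ and $AP_{\mathcal W}$, choose a projector $P$ of rank $2T$ whose range contains $\mathcal U+A\mathcal W$. Let $Q=I-P$ and $b_j=P_{\mathcal W^\perp}e_j$. All but at most $2T$ indices satisfy $\|b_j\|^2\ge1/2$. Fix such a $j$.

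Let $x=QAb_j/\|b_j\|$. Since $Qg_j=\|b_j\|x$ and $\|b_j\|\le1$, we have $\omega_I(g_j)\ge\omega_P(g_j)\,\omega_Q(x)$.

In the integral for $p_j(\tau)$, fix $AP_{\mathcal W}$, and then all remaining orthogonal coordinates other than $x$. Varying $x$ leaves $P$, $Pg_j$ and $K_\tau$ unchanged. Weighting $\phi(x)$ by $\omega_Q(x)$ amounts to replacing $x$ by $x/\sqrt\alpha$. Hence

$$\frac{p_j(\tau)}{p_0(\tau)}\ge\mathbb E\Big[\omega_P(g_j)\,\frac{J_\tau(A+m_jb_j^\top)}{J_\tau(A)}\ \Big|\ \tau\Big],\qquad m_j=-\frac{(1-\alpha^{-1/2})\,x}{\|b_j\|}. \tag{5}$$

Here $m_j\perp\mathcal U$ and $\|m_j\|\le2\|g_j\|$.

Let $(a_l)$ be an orthonormal basis of $\mathcal U^\perp$. Applying Theorem 4.2(b) along each space $\{a_lb^\top:b\perp\mathcal W\}$ gives $\mathbb E\sum_{l,j}\sigma(a_lb_j^\top)^2\le4NT^2$. Also $\sigma(m_jb_j^\top)^2\le\|m_j\|^2\sum_l\sigma(a_lb_j^\top)^2$. By Cauchy–Schwarz, the sum over the indices under consideration satisfies

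$$\mathbb E\sum_j\sigma(m_jb_j^\top)\le4NT\sqrt k.$$

Set $\Lambda=k^{1/8}$, $\bar\omega_P=\min\{\omega_P,\Lambda\}$ and $L_j=\min\{p_j/p_0,\Lambda\}$. Combining the last bound with (2) and (5),

$$\mathbb E\,\frac1k\sum_{j=1}^kL_j\ \ge\ \mathbb E\inf_{P}\frac1k\sum_{j=1}^k\bar\omega_P(g_j)-\frac\Lambda k\big(2T+8NT^{3/2}\sqrt k\big), \tag{6}$$

where the infimum is over all projectors of rank $2T$. The subtracted term is $o(1)$.

**Averaging.** For fixed $P$ and standard Gaussian $g$, we have $\mathbb E\,\omega_P(g)=1$ and

$$\mathbb E\,\omega_P(g)^2=\Big(\frac{\alpha^2}{2\alpha-1}\Big)^T\le(1+\varepsilon^2)^{16T}\le k^{1/10}.$$

Thus $\mathbb E\,\bar\omega_P(g)\ge1-k^{1/10}/\Lambda=1-o(1)$.

To make this uniform in $P$, we use symmetrization and contraction (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9). For a $\kappa$-Lipschitz function $\psi$, a class of functions $h$, and independent random signs $\epsilon_j$, they give

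$$\mathbb E\sup_h\Big[\mathbb E\psi(h(g))-\frac1k\sum_j\psi(h(g_j))\Big]\le\frac{2\kappa}k\,\mathbb E\sup_h\sum_j\epsilon_jh(g_j).$$

Here $\bar\omega_P(g)$ is a $(\Lambda\alpha/2)$-Lipschitz function of $\langle P,gg^\top\rangle$, and $\|P\|=\sqrt{2T}$. The right side is therefore at most $\Lambda\alpha\sqrt{2TN(N+2)/k}=o(1)$.

So the left side of (6) is at least $1-o(1)$. If the procedure names $\hat\jmath$, it misses the planted column with probability

$$\frac1k\sum_j\mathbb E\Big[\mathbf 1\{\hat\jmath\ne j\}\frac{p_j}{p_0}\Big]\ge\mathbb E\,\frac1k\sum_jL_j-\frac\Lambda k\ge1-o(1).\qquad\square$$

## 5. Discussion

Table 1 summarizes the results. Its first row follows from Theorem 4.3 with $\varepsilon<1/(2k)$.

*Table 1.* Re-trainings that are necessary and sufficient.

| Loss | Goal | Re-trainings |
|---|---|---|
| Logistic, hinge, exponential | find the single useful candidate with probability $1-\frac1{2k}$ | $k-1$ |
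| Squared | factor $1+\varepsilon$, for $k^{-1/100}\le\varepsilon\le1$ | $\Theta(\varepsilon^{-2}\log k)$ |
| Squared | factor $R$, for $2\le R\le k^{1/100}$ | $\Theta(\log k/\log R)$ |

The classification instance is consistent with the theorem of Koepke and Bilenko. Under logistic loss, every candidate correlates with the negative gradient and has positive utility. However, all candidates have the same joint distribution with the labels and gradients, so their scores have the same distribution.

The instance also shows how pooling fails: any two candidates together separate the data. Some such interaction is unavoidable, since otherwise testing pairs would halve the cost.

These are worst-case results. The classification instance has polynomially small margins and polynomially many existing features, and both lower bounds assume that $X$ is reachable only through the learner.

## 6. Future Work

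It remains to interpolate between the two regimes, for example by determining the number of re-trainings as a function of the margin. We have not optimized the dimension in Theorem 4.3. Since $d$ re-trainings can read all of $X$, it must be $\Omega(k)$, and we do not know whether $O(k)$ suffices. Non-convex learners such as boosted trees are not covered by Theorem 4.1 and would need a different argument.

## 7. Conclusions

We determined how much re-training must be added to a gradient test before it can choose among new features. For least squares, logarithmically many runs on noise labels suffice, and no adaptive scheme does better by more than a constant factor. For linear classification, each re-training settles at most one candidate in the worst case, whatever convex objective it uses.

## References

Amsel, N., Chen, T., Duman Keles, F., Halikias, D., Musco, C., and Musco, C. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

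Bennett, C., Bernstein, E., Brassard, G., and Vazirani, U. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. Differentially private empirical risk minimization. *JMLR*, 2011.

Chen, Z., Luo, L., and Zhang, Z. Communication lower bounds for distributed convex optimization: partition data on features. arXiv:1612.00599, 2016.

Das, A. and Kempe, D. Submodular meets spectral. *ICML*, 2011.

Dereziński, M., Epperly, E., and Meyer, R. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

Dexter, G., Drineas, P., and Khanna, R. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.

Elenberg, E., Khanna, R., Dimakis, A., and Negahban, S. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.

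Gao, Y., Stevens, A., Willett, R., and Raskutti, G. Lazy estimation of variable importance for large neural networks. arXiv:2207.09097, 2022.

Koepke, H. and Bilenko, M. Fast prediction of new feature utility. arXiv:1206.4680, 2012.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Spielman, D. and Srivastava, N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

Zhou, Y., Porwal, U., Zhang, C., Ngo, H., Nguyen, X., Ré, C., and Govindaraju, V. Parallel feature selection inspired by group testing. *NIPS*, 2014.
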